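# MAXIMUM INVARIANT LIKELIHOOD FOR GENERAL COMPACT GROUPS

Claude

*Autonomous unpublished manuscript*

Moreira [*Ann. Statist.* **37** (2009) 3660–3696] proved that the maximum invariant likelihood estimator (MILE) is asymptotically normal and efficient in two Gaussian models where the orthogonal group reduces the data to a Wishart matrix. He left open the behavior of other invariant likelihoods that do not factorize. We treat general compact groups of orthogonal transformations. MILE is consistent if the space of orbits of the $n$ incidental parameters has metric entropy $o(n)$. Under a further smoothness condition, it is asymptotically normal and attains the efficiency bound for a known orbit. The orbit space may have dimension $n$.

Both conditions hold for every compact group that contains the permutations within $o(n)$ strata. With many weak instruments, the entropy condition is necessary: if it fails, no estimator attains the bound uniformly. In that model and in short dynamic panels, MILE under a smaller admissible group is asymptotically at least as precise as under the orthogonal group, and the variance ratio can be arbitrarily large.

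**1. Introduction.** When each unit brings its own nuisance parameter, maximum likelihood can be inconsistent for the parameters that the units share [18]. Moreira [17] proposed to choose a group that moves only the nuisance parameters, and to maximize the likelihood of a maximal invariant. He looked for groups whose orbits in the parameter space are indexed by a fixed number of coordinates.

Such a likelihood is often not a product over units, and [17] poses the asymptotic behavior of MILE in this case as an open question. Its main theorems settle the question for the full orthogonal group in an instrumental variables (IV) model and a dynamic panel model. The proofs expand the Bessel function in a noncentral Wishart density.

The other work known to us stays with Wishart matrices or with likelihoods that factorize. Chioda and Jansson [8] and Kolesár [15] study rotation invariant inference with many instruments. Chamberlain and Moreira [7] and Barbosa and Moreira [3] allow richer panel models, and Bai [1] develops a quasi-likelihood based on the same second moments. Zhang [23] treats translation groups with possibly unknown orbits, and keeps fixed dimension among the requirements for an exact solution.

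We show that fixed dimension is not needed. What matters is the number of orbits that can be told apart at distances of order $\sqrt n$. If this number is subexponential, and a smoothness condition holds, estimating the orbit costs nothing to first order. The proof uses no formula for the invariant likelihood. The generality has a statistical payoff, because the orthogonal group gives the smallest information of all compact groups.

For the permutation group, the closest results concern mixtures. Bickel and Ritov [5] construct efficient estimators in the errors-in-variables model with i.i.d. nuisance parameters, and van der Vaart [21] proves efficiency of the estimator of [14] there. Bickel and Klaassen [4] and Strasser [20] carry mixture bounds over to fixed nuisance sequences. So neither the form of the bound for permutations nor the possibility of improving on second-moment estimators is new. Our contributions are the limit theory for MILE itself, its validity across groups and along arbitrary deterministic nuisance sequences of bounded mean square, and the necessity of the entropy condition.

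Several tools are borrowed. We view the fitted orbit as an empirical Bayes prior, in the spirit of [13]. We use the relations between entropy and estimation error in [11, 12] and a continuity bound of the kind proved in [19]. Deriving concentration of overlaps from smoothness of a free energy is a familiar idea from spin glasses and Bayesian inference (e.g., [2]). One step is a two-period version of the variational argument of [6].

Throughout, errors are normal and the number of observations per unit is fixed. We do not extend the strong-instrument or large-$T$ results of [17].

Section 2 defines the estimator and the conditions on the group. Section 3 states the main theorem. Section 4 applies it to the IV model and gives the converse. Section 5 treats the dynamic panel. Section 6 closes with open problems, and the proofs are in the Appendix.

**2. The invariant likelihood for a compact group.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\phi$ for the standard normal density and $e_1$ for the first coordinate vector. The data form an $n\times T$ matrix $Y$, with $T\ge2$ fixed, such that

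$$YA(\gamma)=[\,\tau(x+\xi):U\,].\tag{2.1}$$

The matrix $\Xi=[\xi:U]$ has i.i.d. $N(0,1)$ entries. The structural parameter $\gamma$ lies in a compact set $\Gamma\subset\mathbb R^d$. The known $T\times T$ matrix function $A$ is invertible and twice continuously differentiable near $\Gamma$. The incidental parameter $x$ lies in $B_L=\{x\in\mathbb R^n:|x|\le L\sqrt n\}$, where $L$ is fixed. This is the counterpart of the compactness assumption in [17]. We consider two specifications.

- *Model A.* The error covariance is known: $\tau=1$, and $A(\gamma)A(\gamma)'$ does not depend on $\gamma$.
- *Model B.* The function $A$ is unrestricted, and $\tau>0$ is unknown.

Let $G=G_n$ be a closed subgroup of $O(n)$, with Haar probability measure $dg$. The actions $Y\mapsto gY$ and $x\mapsto gx$ preserve the model and $(\gamma,\tau)$. The likelihood of a maximal invariant is proportional to the Haar average of the likelihood of $Y$ [9]. Define

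$$p_x(z)=\int_G\phi(z-gx)\,dg,\qquad \ell(z)=\max_{x\in B_L,\ \tau}\{\ln p_x(z/\tau)-n\ln\tau\},$$

where $\tau=1$ in Model A and $\tau$ ranges over $(0,\infty)$ in Model B.

DEFINITION 2.1. Partition $YA(\gamma)=[Z(\gamma):U(\gamma)]$ as in (2.1). MILE is any measurable maximizer $\widehat\gamma_n$ over $\Gamma$ of the profile invariant log-likelihood

$$Q_n(\gamma)=\ell(Z(\gamma))-\tfrac12|U(\gamma)|^2+n\ln|\det A(\gamma)|.$$

Three quantities describe an orbit:

$$H(x)=\int p_x\ln\frac{p_x}{\phi},\qquad m_x(z)=z+\nabla\ln p_x(z),\qquad q(x)=\frac1nE|m_x(x+\xi)|^2 .$$

If $X=gx$ with $g$ Haar distributed, then $m_x(z)=E[X\mid X+\xi=z]$. Thus $q(x)$ measures how much of the signal can be recovered when its orbit is known.

The distance between orbits is $d_G(x,y)=\min_g|x-gy|$. Let $\mathcal N_n(\varepsilon)$ be the number of $d_G$-balls of radius $\varepsilon\sqrt n$, centered in $B_1$, needed to cover $B_1$.

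DEFINITION 2.2. The sequence $G_n$ is *admissible* if it satisfies the following conditions.

(E) For every $\varepsilon>0$, $\ln\mathcal N_n(\varepsilon)=o(n)$.

(S) For every $L$,

$$\lim_{s\downarrow0}\ \limsup_{n\to\infty}\ \sup_{x\in B_L}\frac{H(x+sx)+H(x-sx)-2H(x)}{ns}=0 .$$

Condition (S) prevents $q(tx)$ from developing a jump in $t$ as $n$ grows. Both conditions concern the group alone.

PROPOSITION 2.1. *The following groups are admissible. The remainders are uniform over $B_L$.*

(a) *The permutations of coordinates within $k=o(n)$ strata, of arbitrary sizes $n_1,\dots,n_k$. Here*

$$q(x)=\sum_j\frac{n_j}{n}\,q_1(\nu_j)+o(1),$$

*where $\nu_j$ is the empirical law of $x$ in stratum $j$, and $q_1(\nu)=E(E[X\mid X+\xi_1])^2$ for independent $X\sim\nu$ and $\xi_1\sim N(0,1)$.*

(b) *The group $O(N)$ acting on the left on $N\times r$ matrices $x$, where $n=Nr$ and $r=o(N)$. Here*

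$$q(x)=\frac1r\sum_j\frac{\mu_j^2}{1+\mu_j}+o(1),$$

*where the $\mu_j$ are the eigenvalues of $x'x/N$.*

(c) *Any sequence of compact groups that contain admissible subgroups.*

*Comments.* 1. The group used in [17] is case (b) with $r=1$.

2. In case (a) with one stratum, $p_x$ is a normalized permanent. The maximal invariant of $x$ is the vector of its $n$ order statistics.

3. Products $O(n_1)\times\cdots\times O(n_k)$ are admissible exactly when $k=o(n)$. Sufficiency follows from (a) and (c). For necessity, the orbit space is an orthant of $\mathbb R^k$, so $\mathcal N_n(\varepsilon)\ge(2\varepsilon)^{-k}$.

**3. Asymptotic normality and efficiency.** Let the true values $(\gamma_n,\tau_n,x_n)$ be any sequence with $x_n\in B_L$ and

$$\gamma_n\to\gamma^*\in\operatorname{int}\Gamma,\qquad\tau_n\to\tau^*\in(0,\infty),\qquad |x_n|^2/n\to\lambda,\qquad q(x_n)\to q .\tag{3.1}$$

The last two limits always exist along subsequences.

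Let $t_n(\gamma)$ be the length of the first column of $\operatorname{diag}(\tau_n,I_{T-1})A(\gamma_n)^{-1}A(\gamma)$. Let $M_n(\gamma)$ be this matrix with its first column divided by $t_n(\gamma)$, and let $M(\gamma)=\lim M_n(\gamma)$. In Model A, $t_n\equiv1$. In both models $M(\gamma^*)=I_T$, and the derivative of $M$ at $\gamma^*$ in the direction $h\in\mathbb R^d$ has the form

$$\begin{bmatrix}0&w'\\ v&R\end{bmatrix},$$

with $v,w\in\mathbb R^{T-1}$ and $R$ linear in $h$. Define the symmetric matrix $\mathcal I$ by

$$h'\mathcal Ih=\frac{|v+(1+\lambda)w|^2}{1+\lambda}+\frac12|R+R'|^2+\Big(q-\frac{\lambda^2}{1+\lambda}\Big)|v|^2.\tag{3.2}$$

With $\Omega=I_T+\lambda e_1e_1'$, we impose an identification condition.

(I) The matrix $M(\gamma)'\Omega M(\gamma)$ has the form $\operatorname{diag}(c,I_{T-1})$ only at $\gamma=\gamma^*$, and $\mathcal I$ is nonsingular.

THEOREM 3.1. *Consider Model A or Model B, and assume* (3.1), (I) *and* (E). *In parts* (b) *and* (c), *assume also* (S).

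(a) *MILE is consistent: $\widehat\gamma_n\to_p\gamma^*$.*

(b) *There are random vectors $\Delta_n\to_dN(0,\mathcal I)$ such that, for every $r_n\to0$ and uniformly in $|h|\le r_n\sqrt n$,*

$$Q_n(\gamma_n+h/\sqrt n)-Q_n(\gamma_n)=h'\Delta_n-\tfrac12h'\mathcal Ih+o_p(1+|h|^2).\tag{3.3}$$

*Consequently,*

$$\sqrt n(\widehat\gamma_n-\gamma_n)\to_dN(0,\mathcal I^{-1}),\qquad 2\{Q_n(\widehat\gamma_n)-Q_n(\gamma_n)\}\to_d\chi^2_d .$$

(c) *Let $P_{h,g}$ be the law of $Y$ at $\gamma=\gamma_n+h/\sqrt n$, $\tau=t_n(\gamma)$ and $x=gx_n$. The invariant experiment $\{\int P_{h,g}\,dg\}$ is locally asymptotically normal, with score $\Delta_n$ and information $\mathcal I$. Hence MILE is best among regular invariant estimators, including those that know the orbit of $x_n$. Moreover, every estimator $\widetilde\gamma_n$, invariant or not, satisfies*

$$\lim_{C\to\infty}\liminf_{n\to\infty}\sup_{|h|\le C,\ g\in G}E_{h,g}\,\omega\big(\sqrt n(\widetilde\gamma_n-\gamma_n)-h\big)\ge E\,\omega\big(N(0,\mathcal I^{-1})\big)\tag{3.4}$$

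*for every bounded continuous bowl-shaped loss $\omega$. MILE attains equality.*

*Comments.* 1. For every group, $\lambda^2/(1+\lambda)\le q\le\lambda$ (Lemma A.1). The group $O(n)$ attains the lower endpoint. The first two terms of (3.2) are therefore the Wishart information, and the third is the gain from a smaller group. If (I) holds for $O(n)$, it holds for every group.

2. Condition (E) involves no rate. The orbit may be estimated arbitrarily slowly without biasing $\widehat\gamma_n$ at order $n^{-1/2}$.

3. In Model B, knowing that $\tau=1$ does not lower the bound, provided that the supremum in (3.4) runs over all $x$ with $d_G(x,x_n)\le\varepsilon\sqrt n$, for some $\varepsilon>0$. To see this, apply (3.4) with $\tau_n=1+n^{-1/3}$. The local alternatives then have $\tau>1$ for large $n$. For an independent standard normal $\widetilde\xi$, the vector $\tau(gx_n+\xi)$ has the law of $\widetilde X+\xi$, where $\widetilde X=\tau gx_n+(\tau^2-1)^{1/2}\widetilde\xi$. So each $P_{h,g}$ is a mixture of laws with $\tau=1$, and $d_G(\widetilde X,x_n)=o_p(\sqrt n)$.

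**4. An instrumental variables model.** Take the model of [17], Section 4, with $N$ observations, $K$ instruments and known reduced-form covariance $\Sigma$. Its sufficient statistic is a $K\times2$ matrix

$$Y=\eta a'+V,\qquad a=(\beta,1)',$$

where the rows of $V$ are i.i.d. $N(0,\Sigma)$. Let $O(\beta)$ be the rotation whose first column is $\Sigma^{-1/2}a/|\Sigma^{-1/2}a|$. This is Model A with $n=K$, $\gamma=\beta$, $A(\beta)=\Sigma^{-1/2}O(\beta)$ and $x=(a'\Sigma^{-1}a)^{1/2}\eta$. At $\beta^*$, put

$$\sigma_u^2=(1,-\beta^*)\Sigma(1,-\beta^*)',\qquad \iota=\frac1{\sigma_u^2\,a^{*\prime}\Sigma^{-1}a^*}.$$

COROLLARY 4.1. *Let $G_n$ be admissible, and assume* (3.1) *with $\lambda>0$. Then* (I) *holds with $\mathcal I=q\iota$. If $K/N\to\alpha>0$ and $\eta'\eta/N\to\lambda^*$, so that $\lambda=\lambda^*a^{*\prime}\Sigma^{-1}a^*/\alpha$, then*

$$\sqrt N(\widehat\beta_n-\beta_n)\to_dN\Big(0,\ \frac{\sigma_u^2}{\lambda^*}\cdot\frac\lambda q\Big).\tag{4.1}$$

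*Comments.* 1. For $G=O(K)$ we have $\lambda/q=1+1/\lambda$, and (4.1) is formula (4.3) of [17] for the limited information estimator LIMLK. The conclusions about $\beta$ in Theorems 4.2(b), 4.3(b) and 4.4(b) of [17] are this special case.

2. Let $G$ be the permutation group, and let the empirical law of $x_n$ converge to $\nu$ with its second moment. Then $q=q_1(\nu)$. By the equality case in the proof of Lemma A.1(b), MILE is strictly more precise than LIMLK unless $\nu=N(0,\lambda)$. If $\nu$ is a point mass, then $q=\lambda$. The variance ratio is then $1+1/\lambda$, which is unbounded as $\lambda\downarrow0$.

The next theorem shows that (E) cannot be weakened. Fix $\beta^*\in\operatorname{int}\Gamma$ and $0<L_0<L$. Call an estimator $\widetilde\beta_n$ *efficient on $[L_0,L]$* if

$$\{n\,q(x_n)\,\iota\}^{1/2}(\widetilde\beta_n-\beta_n)\to_dN(0,1)\tag{4.2}$$

for every $\beta_n=\beta^*+h/\sqrt n$ and every sequence with $L_0\le|x_n|/\sqrt n\le L$.

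THEOREM 4.1. *Under* (S), *the following statements are equivalent.*

(i) *Condition* (E) *holds.*

(ii) *For all $0<L_0<L$, MILE computed over $B_L$ is efficient on $[L_0,L]$.*

(iii) *For all $0<L_0<L$, some estimator is efficient on $[L_0,L]$.*

*The implication from* (iii) *to* (i) *holds without* (S).

**5. A dynamic panel data model.** Let

$$y_{it}=\rho y_{i,t-1}+\eta_i+u_{it},\qquad y_{i0}=0,\qquad i\le N,\quad t\le T,$$

with $\gamma=(\rho,\sigma^2)$ in a compact subset of $\mathbb R\times(0,\infty)$. The error vectors of the units are independent, centered and normal, with covariance $\sigma^2\{I_T+(\tau^2-1)1_T1_T'/T\}$. The model of [17], Section 5, is the case $\tau=1$. We estimate $\tau$, and so allow equicorrelated errors.

Let $J$ be the $T\times T$ lag matrix and $D=I_T-\rho J$. Let $O=[1_T/\sqrt T:O_2]$ be orthogonal. This is Model B with $n=N$, $A(\gamma)=\sigma^{-1}D'O$ and $x=\sqrt T\eta/(\sigma\tau)$. Write $F=J(I_T-\rho^*J)^{-1}$ and $P=I_T-1_T1_T'/T$.

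COROLLARY 5.1. *Let $T\ge3$ and let $G_n$ be admissible. Assume* (3.1) *with $\tau^*=1$, $\lambda>0$ and any real $\rho^*$.*

(a) *Condition* (I) *holds, and $\sqrt N(\widehat\rho_n-\rho_n)\to_dN(0,\mathcal J^{-1})$, where*

$$\mathcal J=\frac{|P\{F'+(1+\lambda)F\}1_T|^2}{T(1+\lambda)}+\frac{|P(F+F')P|^2}2-\frac{2(\operatorname{tr}PF)^2}{T-1}+\Big(q-\frac{\lambda^2}{1+\lambda}\Big)\frac{|PF'1_T|^2}{T}.$$

(b) *If $G=O(N)$ and $\lambda<L^2$, then* (3.3) *also holds for the criterion in which $\tau$ is held at one.*

*Comments.* 1. The estimator of [17] holds $\tau$ at one, and is consistent by Theorem 5.2 there. By part (b), it is equivalent to first order to ours under $O(N)$. So the limit law for $(\rho,\sigma^2)$ in Theorem 5.3 of [17] is the case $q=\lambda^2/(1+\lambda)$. For other groups we make no claim about holding $\tau$ at one.

2. The last two entries of $F'1_T$ are $1$ and $0$, so $PF'1_T\ne0$. The gain is therefore strict whenever $q>\lambda^2/(1+\lambda)$. At the unit root, $\mathcal J=q(T^2-1)/12$, and the variance ratios are the same as in the IV model.

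**6. Conclusion.** In the Gaussian models considered here, invariance need not reduce the incidental parameters to a fixed dimension. Given (S), it is enough that it leaves subexponentially many distinguishable orbits. With many instruments this is also necessary for efficiency.

Two problems remain. We do not know whether (E) implies (S). We have also not addressed computation, which under permutations requires maximizing a permanent.

## APPENDIX OF PROOFS

Constants $C$ depend only on $L$, $T$ and the order of the moment being bounded. An event is *overwhelming* if its probability is at least $1-e^{-cn}$ for large $n$. Here $c>0$ and the threshold for $n$ may depend on fixed tolerances, but not on $x\in B_L$. We write $\|\cdot\|_p$ for the $L^p$ norm and $\mathrm{KL}$ for relative entropy.

A $G$-invariant function of $(X,X+\xi)$ has the same law for $X=x$ as for $X$ uniform on the orbit of $x$. We use this without comment. We also use Gaussian concentration [16] in two forms. A $b$-Lipschitz function of $\xi$ exceeds its mean by $t$ with probability at most $e^{-t^2/(2b^2)}$. The $t$-neighborhood of a set of probability at least $1/2$ has probability at least $1-e^{-t^2/2}$.

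**Proofs of results stated in Section 2.** For a random vector $X$ with sub-Gaussian tails, independent of $\xi$, let $H(X)$ be the relative entropy of $X+\xi$ with respect to $\xi$. Let $m_X(z)=E[X\mid X+\xi=z]$. For a nonrandom $x$, the symbols $H(x)$ and $m_x$ keep their meaning from Section 2: they refer to the uniform law on the orbit.

LEMMA A.1. (a) *If $X_t=X+t\widetilde X$, then $dH(X_t)/dt=E\langle m_{X_t}(X_t+\xi),\widetilde X\rangle$. In particular, for any coupling,*

$$|H(X_0)-H(X_1)|\le\max(\|X_0\|_2,\|X_1\|_2)\,\|X_0-X_1\|_2.\tag{A.1}$$

(b) *The map $t\mapsto H(tx)$ is even, and is convex on $t>0$ with derivative $nq(tx)/t$. Also $E\langle m_x(x+\xi),x\rangle=nq(x)$. With $\lambda_x=|x|^2/n$, we have $\lambda_x^2/(1+\lambda_x)\le q(x)\le\lambda_x$.*

(c) *Under* (S), *if $x_n,y_n\in B_L$ and $|x_n-y_n|=o(\sqrt n)$, then $q(x_n)-q(y_n)\to0$.*

PROOF. Let $p_t$ be the density of $X_t+\xi$, and differentiate $E\ln(p_t/\phi)(X_t+\xi)$. The term $\partial_t\ln p_t$ has mean zero, and $\nabla\ln(p_t/\phi)=m_{X_t}$. This proves (a).

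For (b), let $X$ be uniform on the orbit and $Z=X+\xi$. The two identities follow from (a) and $E\langle m_x(Z),X\rangle=E|m_x(Z)|^2$. Evenness follows from $p_{-x}(z)=p_x(-z)$. The derivative equals $tE|E[X\mid tX+\xi]|^2$. It is nondecreasing, because an observation with smaller $t$ can be generated from one with larger $t$.

The upper bound on $q$ is Jensen's inequality. Integration by parts gives $E\langle m_x(Z),Z\rangle=E|Z|^2-n=|x|^2$, so the Cauchy–Schwarz inequality gives the lower bound. This argument applies to any prior. Equality requires a posterior mean proportional to $z$, hence a centered normal prior.

For (c), $q(x)$ lies between the left and right difference quotients of $H(tx)/n$ at $t=1$ with step $s$. By (S), these are uniformly close for small $s$ and large $n$. By (A.1), replacing $x_n$ with $y_n$ changes each quotient by $o(1)$. $\square$

PROOF OF PROPOSITION 2.1. In cases (a) and (b) we construct a vector $X^\circ$ with independent coordinates in some orthonormal basis, with $E|X^\circ|^2=|x|^2$, such that

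$$H(tx)=H(tX^\circ)+o(n)\quad\text{uniformly in }x\in B_L,\ t\in[1/2,3/2].\tag{A.2}$$

This suffices for (S) and for the formulas for $q$. Indeed, for a scalar $X$, let $\mathrm{mmse}(s)=E\operatorname{Var}(X\mid\sqrt sX+\xi_1)$. Then $dH(tX)/dt=t\{EX^2-\mathrm{mmse}(t^2)\}$. By [12],

$$-\mathrm{mmse}'(s)=E\{\operatorname{Var}(X\mid\sqrt sX+\xi_1)^2\}.$$

The conditional variance of $X$ is $s^{-1}$ times that of $\xi_1$, so the right side is at most $E\xi_1^4/s^2$. Summing over coordinates, $H(tX^\circ)$ has second derivative at most $Cn$ on $[1/2,3/2]$. Now (A.2) gives (S). By convexity, the derivatives of its two sides at $t=1$ also differ by $o(n)$.

For (a), round $x$ to $\bar x\in\varepsilon\mathbb Z^n$. Call a *cell* a maximal set of coordinates in one stratum on which $\bar x$ is constant. For every integer $b\ge1$, there are at most $(2b+1)k+|\bar x|^2/(b\varepsilon)^2$ cells. Their number is therefore at most some $a_n=o(n)$, uniformly in $x$.

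After sorting within strata, $\bar x$ consists of at most $a_n$ constant runs. Their endpoints can be chosen in $e^{o(n)}$ ways. Their values can be chosen in at most $(C_\varepsilon n/a_n)^{a_n/2}=e^{o(n)}$ ways, by a volume bound for lattice points in a ball. This proves (E).

Draw the coordinates of $X^\circ$ independently from the laws $\nu_j$ of their strata. Let $\nu$ be the law of its rounded version, and let $\pi$ be uniform on the orbit of $\bar x$. The two laws have the same one-dimensional marginals, and $\nu$ is a product. So the difference of their values of $H$, at any scale $t$, is the relative entropy between the corresponding noisy observations. It lies between $0$ and $\mathrm{KL}(\pi\|\nu)=-\ln\nu(G\bar x)$. If the cells have sizes $c_1,\dots,c_a$, the multinomial formula and the bounds $(c/e)^c\le c!\le e\sqrt c\,(c/e)^c$ give

$$-\ln\nu(G\bar x)\le\sum_{i\le a}\big(1+\tfrac12\ln c_i\big)\le a\big\{1+\tfrac12\ln(n/a)\big\}=o(n).$$

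By (A.1), rounding changes each side of (A.2) by at most $C\varepsilon n$. Since $\varepsilon$ is arbitrary, (A.2) follows.

For (b), each orbit meets the $r^2$-dimensional space of matrices supported on the first $r$ rows. Thus $\ln\mathcal N_n(\varepsilon)\le r^2\ln(1+2/\varepsilon)=o(n)$. Let $B$ be an $N\times r$ standard normal matrix and $S=B'B/N$. Put $X^\circ=B(x'x/N)^{1/2}$. The matrix $X=BS^{-1/2}(x'x/N)^{1/2}$ is uniform on the orbit of $x$, and

$$E|X-X^\circ|^2\le\operatorname{tr}\{x'x\,E(S-I_r)^2\}=|x|^2(r+1)/N=o(n).$$

Now (A.1) gives (A.2).

For (c), enlarging the group decreases $d_G$, so (E) is inherited. Let a superscript $0$ refer to the admissible subgroup. Then

$$\int_GH^0(gx)\,dg-H(x)=\int_G\mathrm{KL}(p^0_{gx}\|p_x)\,dg\le\int_G\mathrm{KL}(p^0_{gx}\|\bar p)\,dg$$

for every density $\bar p$. Take $\bar p$ to be the average of $p^0_y$ over an $\varepsilon\sqrt n$-net for the subgroup. The right side is then at most $\varepsilon^2n/2+o(n)$. Hence $H(x)=\int H^0(gx)\,dg+o(n)$ uniformly on each $B_L$, and (S) is inherited. $\square$

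**Proofs of results stated in Section 3.** Write $\Phi_x=\ln(p_x/\phi)$. This function is convex and $|x|$-Lipschitz, with gradient $m_x$. Its Hessian $V_x(z)$ is the covariance of the posterior law $\Pi_z$ of $X$ given $X+\xi=z$, for $X$ uniform on the orbit. In the next two lemmas, $Z=x+\xi$.

The first lemma shows that $m_x$ is almost constant on balls of radius comparable to $\sqrt n$.

LEMMA A.2. *Assume* (S). *For every $\delta>0$ there is $\varepsilon>0$ such that the following events are overwhelming:*

(a) $|\langle m_x(Z),x\rangle-nq(x)|\le\delta n$;

(b) $|\langle m_x(z_1),m_x(z_2)\rangle-nq(x)|\le\delta n$ *for all $z_1,z_2$ within $\varepsilon\sqrt n$ of $Z$, and hence $|m_x(z_1)-m_x(z_2)|^2\le4\delta n$;*

(c) $|V_x(Z)|\le\delta n$.

*Moreover, uniformly in $x\in B_L$,*

$$\langle m_x(Z),Z-x\rangle=\operatorname{tr}V_x(Z)+o_p(n)=|x|^2-nq(x)+o_p(n).\tag{A.3}$$

PROOF. We prove (a)–(c) with $4\delta$ in place of $\delta$. Put

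$$D_s=\Phi_x(Z+sx)-\Phi_x(Z)=\ln\int e^{s\langle y,x\rangle}\,\Pi_Z(dy).$$

Jensen's inequality and $\mathrm{KL}(p_{x+sx}\|p_x)\ge0$ give

$$snq(x)\le ED_s\le H(x+sx)-H(x).$$

By (S), we can fix $s>0$ with $ED_s+ED_{-s}\le\delta sn$ for large $n$. Then $ED_{\pm s}\le\pm snq(x)+\delta sn$. Each $D_{\pm s}$ is $2L\sqrt n$-Lipschitz in $\xi$, so $D_{\pm s}\le\pm snq(x)+2\delta sn$ on an overwhelming event. There, Markov's inequality yields

$$\Pi_Z\{y:|\langle y,x\rangle-nq(x)|>3\delta n\}\le2e^{-\delta sn}.$$

Since $|\langle y,x\rangle|\le L^2n$, this proves (a).

The pair formed by $X$ and one posterior draw has the same law as a pair of conditionally independent posterior draws. Averaging the last display and applying Markov's inequality again, we find $c_0>0$ such that

$$\Pi_Z\otimes\Pi_Z\{|\langle y_1,y_2\rangle-nq(x)|>3\delta n\}\le e^{-c_0n}\tag{A.4}$$

on an overwhelming event. If $|z-Z|\le\varepsilon\sqrt n$, then $d\Pi_z/d\Pi_Z\le e^{2L\varepsilon n}$. For $\varepsilon=c_0/(8L)$, the set in (A.4) thus has $\Pi_{z_1}\otimes\Pi_{z_2}$-measure at most $e^{-c_0n/2}$. Integrating $\langle y_1,y_2\rangle$ proves (b).

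Under $\Pi_Z\otimes\Pi_Z$, and with $m=m_x(Z)$, we have $|V_x(Z)|^2=E\langle y_1-m,y_2-m\rangle^2\le\operatorname{Var}\langle y_1,y_2\rangle$. So (A.4) also proves (c).

Finally, Gaussian integration by parts gives

$$E\{\langle m_x(Z),\xi\rangle-\operatorname{tr}V_x(Z)\}^2=E|m_x(Z)|^2+E|V_x(Z)|^2=o(n^2).$$

All points of the orbit have the same norm, so $\operatorname{tr}V_x=|x|^2-|m_x|^2$. This proves (A.3). $\square$

For $\theta=(y,\tau)$, let $\ell_\theta(z)=\ln p_y(z/\tau)-n\ln\tau$. In Model B, the first-order condition in $\tau$ is $|z/\tau|^2-\langle m_y(z/\tau),z/\tau\rangle=n$. Every maximizer therefore satisfies

$$\sqrt n/(L+1)\le|z|/\tau\le(L+1)\sqrt n.\tag{A.5}$$

In both models, $\ell$ is thus locally Lipschitz away from zero. Wherever it is differentiable, $\nabla\ell=\nabla\ell_\theta$ for each maximizer $\theta$. Define $\widehat m(z)=z+\nabla\ell(z)$, so that

$$|\widehat m(z)|\le C(\sqrt n+|z|+n/|z|).\tag{A.6}$$

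Since $|Z|$ is stochastically larger than $|\xi|$, we obtain $\|\widehat m(Z)\|_p\le C\sqrt n$ for each $p$ and large $n$.

The second lemma shows that the fitted orbit reproduces the value and the gradient of the true log-density.

LEMMA A.3. *Assume* (E), *and let $\delta>0$.*

(a) *The event $0\le\ell(Z)-\ln p_x(Z)\le\delta n$ is overwhelming.*

(b) *Under* (S), *the event $|\widehat m(Z)-m_x(Z)|\le\delta\sqrt n$ is overwhelming.*

PROOF. The event $1/2\le|Z|/\sqrt n\le L+2$ is overwhelming. On it, by (A.5), all maximizers lie in $\Theta=B_L\times\mathcal T$, where $\mathcal T\ni1$ is a fixed compact subset of $(0,\infty)$. For $|z|\le(L+3)\sqrt n$,

$$|\ell_{\theta_1}(z)-\ell_{\theta_2}(z)|\le C\{\sqrt n\,d_G(y_1,y_2)+n|\tau_1-\tau_2|\}.$$

By (E), for each $\zeta>0$ there is a net $\Theta_\zeta\subset\Theta$ of size $e^{o(n)}$ that approximates every $\ell_\theta$ within $\zeta n$ on this ball.

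Let $\theta_0=(x,1)$ and $f_\theta=\ell_\theta-\ell_{\theta_0}$. Then $Ee^{f_\theta(Z)}=1$. Markov's inequality and a union bound over $\Theta_{\delta/2}$ prove (a).

For (b), take $\delta<1$. It suffices to prove the bound with $C\sqrt\delta$ in place of $\delta$. By Lemma A.2(b), there are $\varepsilon\in(0,\delta)$ and $c_1>0$ such that, for all $\theta\in\Theta$, the invariant set

$$S_\theta=\{z:|\nabla\ell_\theta(z_1)-\nabla\ell_\theta(z)|\le\delta\sqrt n\ \text{ whenever }|z_1-z|\le\varepsilon\sqrt n\}$$

has probability at least $1-e^{-c_1n}$ under the density $e^{\ell_\theta}$. We claim that there is $\kappa>0$ such that, uniformly in $\theta\in\Theta$, the following implication is an overwhelming event:

$$f_\theta(Z)\ge-\kappa n/2\quad\Longrightarrow\quad Z\in S_\theta\ \text{ and }\ |\nabla f_\theta(Z)|\le C\sqrt{\delta n}.\tag{A.7}$$

Write $f=f_\theta$, and note that $|\nabla f(z)|\le C(\sqrt n+|z|)$. Decompose $\xi=\sqrt{1-t}\,\xi^{(1)}+\sqrt t\,\xi^{(2)}$ with independent standard normal vectors, and put

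$$Z^{(1)}=x+\sqrt{1-t}\,\xi^{(1)},\qquad b=E[\nabla f(Z)\mid\xi^{(1)}].$$

Fix $t>0$, depending only on $\varepsilon$ and $L$, so that $t|b|$ and $|Z-Z^{(1)}|$ are at most $\varepsilon\sqrt n$ whenever $|\xi^{(1)}|,|\xi^{(2)}|\le2\sqrt n$. Let $\kappa=\min(\delta t,\delta^2c_1)$.

*Case 1: $Ef(Z)<-\kappa n$.* The variable $f(Z)$ is a $C\sqrt n$-Lipschitz function of $\xi$ plus a bounded multiple of $|\xi|^2$. By Gaussian and chi-square concentration, $f(Z)<-\kappa n/2$ is overwhelming. Hence so is (A.7).

*Case 2: $Ef(Z)\ge-\kappa n$.* This says that $\mathrm{KL}(p_x\|e^{\ell_\theta})\le\kappa n$. Applying the data processing inequality to the indicator of $S_\theta$ gives $P(Z\notin S_\theta)\le(\kappa n+\ln2)/(c_1n)$. So the event

$$\mathcal G=\{Z\in S_\theta\cap S_{\theta_0},\ |\xi^{(1)}|\le2\sqrt n,\ |\xi^{(2)}|\le2\sqrt n\}$$

has probability at least $1-2\delta^2$ for large $n$.

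Given $\xi^{(1)}$, the law of $Z+tb$ has relative entropy $t|b|^2/2$ with respect to that of $Z$. A change of measure and Jensen's inequality give

$$0=\ln Ee^{f(Z)}\ge Ef(Z+tb)-\tfrac t2E|b|^2.$$

On $\mathcal G$, the gradient of $f$ stays within $2\delta\sqrt n$ of $\nabla f(Z)$ between $Z$ and $Z+tb$. Off $\mathcal G$, use the growth bound on $\nabla f$ and the Cauchy–Schwarz inequality. Since $E\langle\nabla f(Z),b\rangle=E|b|^2$, we obtain

$$0\ge-\kappa n+\tfrac t2E|b|^2-Ct\delta n.$$

Thus $E|b|^2\le C\delta n$. The same split over $\mathcal G$ gives

$$E|\nabla f(Z)-b|^2\le E|\nabla f(Z)-\nabla f(Z^{(1)})|^2\le C\delta n.$$

Hence $Z$ belongs to the set $\{|\nabla f|\le C\sqrt{\delta n}\}$ with probability at least $1/2$. On an overwhelming event, $Z$ is within $\varepsilon\sqrt n$ of this set. If in addition $Z\in S_\theta\cap S_{\theta_0}$, then $|\nabla f(Z)|\le C\sqrt{\delta n}+2\delta\sqrt n$. The event $Z\in S_{\theta_0}$ is overwhelming, and a change of measure gives

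$$P\{f(Z)\ge-\kappa n/2,\ Z\notin S_\theta\}\le e^{\kappa n/2-c_1n}\le e^{-c_1n/2}.$$

This proves the claim.

Now take $\zeta=\min(\kappa/2,\delta\varepsilon)$. On an overwhelming event, (A.7) holds for all $\theta\in\Theta_\zeta$. Let $\widehat\theta$ be a maximizer and $\theta$ its approximation in the net. Since $f_{\widehat\theta}(Z)\ge0$, the conclusion of (A.7) holds for $\theta$. The Hessian of $\ell_{\widehat\theta}$ is at least $-CI_n$. For $|z|=\varepsilon\sqrt n$, therefore,

$$\langle\nabla\ell_{\widehat\theta}(Z),z\rangle-C\varepsilon^2n\le\ell_{\widehat\theta}(Z+z)-\ell_{\widehat\theta}(Z)\le\langle\nabla\ell_\theta(Z),z\rangle+\delta\varepsilon n+2\zeta n.$$

So $|\nabla\ell_{\widehat\theta}(Z)-\nabla\ell_\theta(Z)|\le C\delta\sqrt n$. Together with (A.7), this proves (b). $\square$

From now on, $x=x_n$ and $W=[Z:U]=xe_1'+\Xi$. For unit vectors $u\in\mathbb R^T$, define

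$$\Psi(u)=\ell(Wu)-\ln\phi(Wu).$$

For small $v\in\mathbb R^{T-1}$, let $u(v)=(\sqrt{1-|v|^2},v')'$. In the next lemma, $v$ is a free variable.

LEMMA A.4. *Assume* (E) *and* (3.1).

(a) $\sup_u|\Psi(u)-H(u_1x)|=o_p(n)$.

(b) *Under* (S), *for every $r_n\to0$ and uniformly in $|v|\le r_n$,*

$$\Psi(u(v))-\Psi(e_1)=\langle m_x(Z),Uv\rangle-\tfrac12nq|v|^2+o_p(1+n|v|^2).$$

*For $v=O(n^{-1/2})$, the same expansion holds with $\Phi_x(Wu)$ in place of $\Psi(u)$.*

PROOF. We have $Wu=u_1x+\Xi u$, where $\Xi u$ is standard normal. For fixed $u$, Lemma A.3(a) and the concentration of $\Phi_{u_1x}$ give $\Psi(u)=H(u_1x)+o_p(n)$. Since $W'W/n\to_p\Omega$, (A.6) shows that $\Psi/n$ is $C$-Lipschitz with probability tending to one. So is $H(u_1x)/n$, by (A.1). This proves (a).

For (b), we may assume $r_n\ge n^{-1/2}$, and we work on $|v|\le2r_n$. Let $\mathcal R(v)$ be the remainder in the expansion. It is locally Lipschitz and vanishes at zero. Put $Z_v=Wu(v)$ and $\zeta_j=\Xi\,\partial_ju(v)$. Because $\partial_ju\perp u$, the centered normal vector $\zeta_j$ is independent of $Z_v$.

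For each $v$, the function $\ell$ is almost surely differentiable at $Z_v$. By Fubini's theorem, almost surely and for almost every $v$, we have $\partial_j\mathcal R=a_j+b_j$, where

$$a_j=-v_j\{\langle\widehat m(Z_v),x\rangle/u_1-nq\},\qquad b_j=\langle\widehat m(Z_v),\zeta_j\rangle-\langle m_x(Z),U_j\rangle$$

and $U_j$ is column $j$ of $U$. Fix $p>T$ and $\delta>0$.

*Step 1: bounds for all $v$.* Apply Lemmas A.2(a) and A.3(b) at the signal $u_1x$, together with Lemma A.1(c). They give $|a_j|\le\delta n|v|$ on an overwhelming event. By (A.6), its complement contributes $o(1)$ to $\|a_j\|_p$. Independence and (A.6) also give $\|b_j\|_{2p}\le C\sqrt n$.

*Step 2: for $v=O(n^{-1/2})$, uniformly, $\|b_j\|_p=o(\sqrt n)$.* By the last bound, it suffices to show that $b_j=o_p(\sqrt n)$. Here $|u_1x-x|\to0$, so the total variation distance between the laws of $Z_v$ and $Z$ tends to zero. Lemma A.3(b) and independence give

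$$\langle\widehat m(Z_v)-m_x(Z_v),\zeta_j\rangle=o_p(\sqrt n).$$

It remains to compare $g_j(v)=\langle m_x(Z_v),\zeta_j\rangle$ with $g_j(0)=\langle m_x(Z),U_j\rangle$. With $V=V_x(Z_v)$,

$$\partial_kg_j=\langle V\zeta_k,\zeta_j\rangle-\frac{v_k}{u_1}\langle Vx,\zeta_j\rangle+(\partial_k\partial_ju_1)\langle m_x(Z_v),\xi\rangle .$$

Conditionally on $Z_v$, the first term has mean $\langle\partial_ku,\partial_ju\rangle\operatorname{tr}V$ and standard deviation $O(|V|)$. The second has mean zero and standard deviation $O(|V|)$, because $|v||x|=O(1)$. By Lemma A.2(c), $|V|=o_p(n)$.

Since $|Z_v-x-\xi|=O_p(1)$, (A.3) gives $\langle m_x(Z_v),\xi\rangle=\operatorname{tr}V+o_p(n)$. Also $\langle\partial_ku,\partial_ju\rangle+\partial_k\partial_ju_1=O(|v|^2)$. The trace terms therefore cancel, and $\partial_kg_j=o_p(n)$. As $\partial_kg_j/n$ is bounded in $L^2$, we get $E|\partial_kg_j|=o(n)$. Integrating from $0$ to $v$ completes the step.

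*Step 3: uniformity.* We have shown that $|\nabla\mathcal R(v)|\le C\delta n|v|+\Upsilon(v)$. Here $\|\Upsilon(v)\|_p\le C\sqrt n$ for all $v$, and $\|\Upsilon(v)\|_p=o(\sqrt n)$ for $v=O(n^{-1/2})$.

By Morrey's inequality [10], on a ball of radius $\varrho$ in $\mathbb R^{T-1}$, the oscillation of a Lipschitz function is at most $C\varrho$ times the $L^p$ average of its gradient. Let $\Upsilon_i$ be the $L^p$ average of $\Upsilon$ over the ball of radius $2^i/\sqrt n\le2r_n$, for $i\ge0$. Applying the inequality on each of these balls gives

$$\sup_{|v|\le r_n}\frac{|\mathcal R(v)|}{1+n|v|^2}\le C\delta+C\sum_i2^{-i}\frac{\Upsilon_i}{\sqrt n}.$$

The numbers $E\Upsilon_i/\sqrt n$ are uniformly bounded and tend to zero for each $i$. So the sum tends to zero in mean. Since $\delta$ is arbitrary, the expansion follows.

For $\Phi_x(Wu)$, replace $\widehat m$ by $m_x$. When $v=O(n^{-1/2})$, Lemma A.2(a) and the total variation bound give $\|a_j\|_p=o(\sqrt n)$. Step 2 and Morrey's inequality apply as before. $\square$

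PROOF OF THEOREM 3.1. In Model B, $\ell(tz)=\ell(z)-n\ln t$ for $t>0$. In Model A, $t_n\equiv1$. Let $u$ be the first column of $M_n=M_n(\gamma)$. In both models,

$$Q_n(\gamma)-Q_n(\gamma_n)=\Psi(u)-\Psi(e_1)-\tfrac12|WM_n|^2+\tfrac12|W|^2+n\ln|\det M_n|.\tag{A.8}$$

For (a), let $\lambda_n=|x|^2/n$ and $k(s)=\{s-\ln(1+s)\}/2$. Integrating the lower bound on $q$ in Lemma A.1(b) gives

$$H(u_1x)-H(x)\le n\{k(\lambda_nu_1^2)-k(\lambda_n)\}.$$

Let $\bar M$ be $M(\gamma)$ with its first column rescaled so that $S(\gamma)=\bar M'\Omega\bar M$ has $(1,1)$ entry one. Substituting Lemma A.4(a) and $W'W/n\to_p\Omega$ in (A.8), we obtain, uniformly on $\Gamma$,

$$\frac{Q_n(\gamma)-Q_n(\gamma_n)}n\le\frac12\{T-\operatorname{tr}S(\gamma)+\ln\det S(\gamma)\}+o_p(1).$$

The expression in braces is continuous, and is negative unless $S(\gamma)=I_T$. By (I), this happens only at $\gamma^*$. Compactness proves (a).

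For (b), take $\gamma=\gamma_n+h/\sqrt n$ and write $M_n=I_T+B$. The matrix $\sqrt nB$ has blocks $0,w',v,R$ up to $o(|h|)$. Since $|u|=1$, we have more precisely $nB_{11}=-|v|^2/2+o(|h|^2)$. The last three terms of (A.8) equal

$$-\operatorname{tr}\{(W'W-nI_T)B\}-\tfrac12\operatorname{tr}(B'W'WB)-\tfrac n2\operatorname{tr}B^2+O(n|B|^3).$$

Now use $W'W=n(I_T+\lambda_ne_1e_1')+O_p(\sqrt n)$ and Lemma A.4(b). This gives (3.3), with linear term

$$h'\Delta_n=n^{-1/2}\big[\langle m_x(Z)-Z,Uv\rangle-\langle Z,Uw\rangle-\operatorname{tr}\{(U'U-nI_{T-1})R\}\big]$$

and quadratic form

$$(1-\lambda+q)|v|^2+2v'w+(1+\lambda)|w|^2+\tfrac12|R+R'|^2.\tag{A.9}$$

This form equals (3.2).

Put $s=m_x(Z)-Z$. By Lemma A.2 and (A.3),

$$|s|^2/n\to_p1-\lambda+q,\qquad\langle s,Z\rangle/n\to_p-1,\qquad|Z|^2/n\to_p1+\lambda .$$

Given $Z$, the part of $h'\Delta_n$ that is linear in $U$ is therefore normal, with variance converging to the first three terms of (A.9). It depends only on the projection of $U$ on the span of $s$ and $Z$. Removing that projection changes $U'U$ by $O_p(1)$. So the quadratic part is asymptotically independent of the linear part. By the central limit theorem, it is asymptotically normal with variance $|R+R'|^2/2$. Hence $\Delta_n\to_dN(0,\mathcal I)$.

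By (a), we can choose $r_n\to0$ so that (3.3) applies at $\widehat h=\sqrt n(\widehat\gamma_n-\gamma_n)$ with probability tending to one. Comparison with $h=0$ gives $\widehat h=O_p(1)$. Comparison with $h=\mathcal I^{-1}\Delta_n$ then gives $\widehat h=\mathcal I^{-1}\Delta_n+o_p(1)$. Both limits in (b) follow.

For (c), the log-likelihood ratio of the invariant experiment is exactly the right side of (A.8), with $\Phi_x(Wu)$ in place of $\Psi(u)$. The last sentence of Lemma A.4 and the preceding computation give local asymptotic normality. The convolution and local asymptotic minimax theorems ([22], Section 3.11) now apply. The supremum of the risk over $g$ is at least its Haar average, which gives (3.4).

Finally, part (b) applies under $P_{h_n,g_n}$ for any bounded $h_n$ and any $g_n$, with the same $\mathcal I$. So MILE is regular and attains the bound. $\square$

**Proofs of results stated in Section 4.**

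PROOF OF COROLLARY 4.1. The matrix $M(\beta)=O(\beta^*)'O(\beta)$ is a rotation. So $M'\Omega M=I_2+\lambda M'e_1e_1'M$ has the form in (I) only if $M'e_1=\pm e_1$. This forces $a$ to be proportional to $a^*$, and hence $\beta=\beta^*$.

Also $w=-v$ and $R=0$, so $h'\mathcal Ih=qv^2$. The squared angular velocity of $\Sigma^{-1/2}a$ is $\det(\Sigma^{-1})/(a'\Sigma^{-1}a)^2$. At $\beta^*$ this equals $\iota$, because $a^{*\prime}\Sigma^{-1}a^*=\sigma_u^2/\det\Sigma$. Theorem 3.1 now gives (4.1). $\square$

PROOF OF THEOREM 4.1. Corollary 4.1, applied along subsequences, shows that (i) implies (ii). Clearly (ii) implies (iii).

Suppose that (E) fails. Then there are $c,\varepsilon>0$ and a subsequence along which $B_1$ contains a set $\mathcal X$ of at least $e^{cn}$ points at mutual $d_G$-distance at least $\varepsilon\sqrt n$. After we discard at most one point, all have norm at least $\varepsilon\sqrt n/2$. Put $L=5/\varepsilon$ and $L_0=c\varepsilon/(8L)$.

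The functions $k_x(t)=q(tx)/t$ are nondecreasing on $(0,L]$ and satisfy $0\le k_x(t)\le t$. Such functions form a totally bounded subset of $L^1(0,L)$. By the pigeonhole principle, we can shrink $\mathcal X$ so that the $L^1$ diameter of $\{k_x:x\in\mathcal X\}$ tends to zero, while $\ln|\mathcal X|\ge cn-o(n)$.

Let $x$ be uniform on $\mathcal X$, and let $X=gx$ with $g$ Haar distributed. Let $\bar k$ be the average of the $k_x$, and put $k_X(t)=E|m_{tX}(tX+\xi)|^2/(nt)$. By Lemma A.1,

$$n\int_0^L(\bar k-k_X)\,dt=\frac1{|\mathcal X|}\sum_{x\in\mathcal X}H(Lx)-H(LX).$$

The right side is the mutual information between $x$ and $LX+\xi$. The scaled orbits are at least $5\sqrt n$ apart, so $x$ can be recovered whenever $|\xi|\le2\sqrt n$. By Fano's inequality, this information exceeds $cn/2$ for large $n$.

Since $\bar k(t)-k_X(t)\le t$, the set where $\bar k-k_X\ge c/(4L)$ lies in $[c/(4L),L]$ and has measure at least $c/(4L)$. It therefore contains points $t_n$ at which the average of $|k_x(t_n)-\bar k(t_n)|$ tends to zero. Along a further subsequence,

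$$q(t_nx)\to_p\bar q,\qquad t_nk_X(t_n)\to q_X<\bar q,$$

and $L_0\le|t_nx|/\sqrt n\le L$.

Let $P_h$ be the law of $Y$ when $\beta=\beta^*+h/\sqrt n$ and the incidental parameter is the random vector $t_nX$. Parameterize this family by the rotation angle, whose absolute value is $|h|\sqrt{\iota/n}\,(1+o(1))$. The score for the angle is $\langle m_{t_nX}(Z(\beta)),U(\beta)\rangle$. Its variance is $nt_nk_X(t_n)$ at every angle. Consequently,

$$\int(\sqrt{dP_h}-\sqrt{dP_0})^2\le h^2\iota q_X/4+o(1).$$

Suppose $\widetilde\beta_n$ were efficient on $[L_0,L]$. Since (4.2) holds along all sequences $x_n$, it holds uniformly in $x$. So $\sqrt n(\widetilde\beta_n-\beta^*)\to_dN(h,1/(\iota\bar q))$ under $P_h$. The Hellinger distance cannot increase on passing to a statistic, and it is lower semicontinuous under weak convergence. Therefore

$$2\{1-\exp(-h^2\iota\bar q/8)\}\le h^2\iota q_X/4 .$$

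Letting $h\to0$ gives $\bar q\le q_X$, a contradiction. $\square$

**Proofs of results stated in Section 5.**

PROOF OF COROLLARY 5.1. For (a), let $\Omega_Y=\lim EY'Y/N$. The matrix $M(\gamma)'\Omega M(\gamma)$ has the form in (I) exactly when

$$D\Omega_YD'=\sigma^2(I_T+\kappa1_T1_T')\quad\text{for some }\kappa .$$

This holds at $\gamma^*$ with $\kappa^*=\lambda/T>0$. Since $D$ is unit lower triangular, the leading principal minors of the left side do not depend on $\rho$. With $r=\sigma^{*2}/\sigma^2$, we get

$$1+j\kappa=r^j(1+j\kappa^*),\qquad j=0,1,2,3.$$

Taking second differences in $j$ gives $(r-1)\{(r-1)(1+j\kappa^*)+2\kappa^*r\}=0$ for $j=0,1$. Since $\kappa^*\neq0$, this forces $r=1$, and then $\kappa=\kappa^*$. The $(2,1)$ entry now gives $\rho=\rho^*$.

Next, $A(\gamma^*)^{-1}A(\gamma)=(\sigma^*/\sigma)\,O'\{I_T+(\rho^*-\rho)F'\}O$. For $h=(h_1,h_2)'$, therefore,

$$v=-\frac{h_1O_2'F'1_T}{\sqrt T},\qquad w=-\frac{h_1O_2'F1_T}{\sqrt T},\qquad R=-h_1O_2'F'O_2-\frac{h_2}{2\sigma^{*2}}I_{T-1}.$$

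Suppose that $h'\mathcal Ih=0$ with $h_1\ne0$. Then $v+(1+\lambda)w=0$. With $s_j=\sum_{0\le i<j}\rho^{*i}$, this says that $s_{T-t}+(1+\lambda)s_{t-1}$ is constant in $t$. Comparing $t=1$ and $t=T$ gives $s_{T-1}=0$. So $\rho^*=-1$, $T$ is odd and the constant is zero. But the value at $t=2$ is then $2+\lambda$. Hence $h_1=0$, and $R+R'=0$ gives $h_2=0$. This proves (I). Minimizing (3.2) over $h_2$ with $h_1=1$ gives $\mathcal J$.

For (b), let $\ell_1$ be the profile function with $\tau=1$. Under $O(n)$, we have $\Phi_y(z)=\psi(r|z|)-r^2/2$ with $r=|y|$. Here $\psi$ is the cumulant generating function of one coordinate of a uniform unit vector. It satisfies

$$\psi''(s)+\psi'(s)^2+(n-1)\psi'(s)/s=1,\qquad\psi''(0)=1/n.$$

If $|z|^2>n$, a maximizer over $r\ge0$ is positive. It satisfies $r=|z|\psi'$ and $0\le|z|^2\psi''\le1$. The differential equation then gives $n-1\le|z|^2-r^2\le n$. In particular, the constraint $r\le L\sqrt n$ is inactive when $|z|^2/n$ is near $1+\lambda$.

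In that range, the derivative of $\ell_1$ with respect to $\ln|z|$ is $r^2-|z|^2\in[-n,1-n]$. Invariance and scale equivariance give $\ell(z)=\text{const}-n\ln|z|$. So $\ell_1-\ell$ is $1$-Lipschitz in $\ln|z|$. The increments of the two criteria in (3.3) thus differ by $O_p(|h|/\sqrt n)$. $\square$
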